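# Information-Theoretic Fairness with Limited Randomization: A Sharp Worst-Case Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much randomization a fair representation needs. An agent observes data $X$, a task $T$ and a sensitive attribute $S$, all on finite alphabets, and releases $Y$ with $I(Y;S)\le\epsilon$ and $I(Y;X)\le r$. Let $g$ be the optimal utility $I(Y;T)$, and let $\delta=\min\{\epsilon,r\}$. The existing designs are randomized, and their entropy is not bounded in terms of $g$.

We determine how far this can be improved, in the worst case over sources and up to additive terms logarithmic in $g$. For fixed $u,v\in[0,1)$, not both zero, utility $(1-u)g$ is attainable with entropy $\frac{1-u}{1-v}g$ for every source if and only if
$$\frac{\sqrt u+\sqrt v}{1+\sqrt{uv}}\ \ge\ 2^{-\delta/2}.$$
In the same sense, deterministic representations retain exactly the fraction $1-2^{-\delta}$ of the utility, and for $\delta>0$ the full utility costs entropy $g/(1-2^{-\delta})$. We also find the deterministic fraction for each number of sensitive groups when $r\ge\log(g+2)+2$. Finally, we prove a functional representation lemma with positive leakage whose entropy has the optimal leading constant.

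## I. Introduction

We consider an agent who publishes a representation $Y$ of some data $X$, so that others can learn about a task $T$ but little about a sensitive attribute $S$. For instance, $X$ may be a medical record, $T$ the treatment history, and $S$ the patient's demographic group. Zamani, Changizi, Thobaben and Skoglund [1] maximize $I(Y;T)$ subject to a bounded statistical parity constraint $I(Y;S)\le\epsilon$ and a compression constraint $I(Y;X)\le r$. They obtain their designs by randomizing functional representations, and they also interpret the problem as one of code design.

Randomization is free in this formulation, since none of the three mutual informations counts the noise in $Y$. However, the noise has to be generated, stored and transmitted, and it gives identical individuals different representations. We ask how much of it can be removed.

The obstacle is that the amount of information that can be released safely varies between individuals, and this amount may itself reveal $S$. To hide it, the agent must either discard useful bits or add useless ones. We find the exact worst-case exchange between these two losses and the leakage. Under perfect parity, no positive fraction of the optimal utility $g$ can be guaranteed with entropy $O(g)$. When $\epsilon,r\ge1$ bit, a deterministic map already retains asymptotically half of $g$, however large $g$ is.

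### A. Prior work on fairness mechanism design

Fair representations originate in [3], and compression was added as a criterion in [4]. The present model was studied for $\epsilon=0$ in [2] and for $\epsilon\ge0$ in [1]. These two works bound the utility and do not limit the randomness or the entropy of $Y$.

Agarwal and Deshpande [5] study the advantage of randomization when utility is classification accuracy. Cotter, Gupta and Narasimhan [6] derandomize classifiers by replacing their coins with a hash of the input, a device that we also use.

### B. Prior work on privacy mechanism design

The Functional Representation Lemma (FRL) was applied to privacy in [7] and extended to positive leakage in [8]. The utility of functional representations is now well understood. See the strong FRL [9], its optimal constant [10], and the characterization in [11] of when utility $H(T|S)$ is attained.

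At zero leakage, minimizing the entropy of a functional representation is the minimum-entropy coupling problem [12], which is solved within two bits in [13]. That minimum is at least $\max_sH(T|S=s)$. At positive leakage, [8], [14] give the upper bound $\sum_sH(T|S=s)+\epsilon+h(\epsilon/H(S))$, where $h$ is the binary entropy function. Neither quantity is bounded in terms of $H(T|S)$.

Our proofs borrow three further ideas. Random hashing comes from privacy amplification [15], and variable-length extraction from [16]. Reed and Reiter [17] treat the hiding of lengths by padding as a rate-distortion problem, which they solve numerically for a given distribution. Verdú [18] found the rate-distortion function of an exponential source under one-sided error, which is the extremal case $v=0$ of our Lemma 4. We are not aware of an earlier statement of the two-parameter trade-off.

### C. Contributions

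- Section II collects the tools, including a pointwise form of the upper bound of [1].
- Section III adds randomness and entropy costs to the problem of [1].
- Section IV gives a design for every finite source (Theorem 1) and examples showing that its trade-off cannot be improved (Theorem 2). It then treats deterministic representations with $k$ groups (Theorem 3) and the entropy of the extended FRL (Theorem 4).

Section V concludes the paper, and the appendices contain the complete proofs.

## II. Preliminaries and Background

We write $\log$ for the binary logarithm, $x^+=\max\{x,0\}$, $x^-=(-x)^+$ and $\ln^+x=(\ln x)^+$. The self-informations are $\imath(T)=-\log P_T(T)$ and $\imath(T|S)=-\log P_{T|S}(T|S)$. The information density is $\imath(Y;T)=\imath(T)-\imath(T|Y)$, with the analogous conditional version.

**Lemma 1** (FRL [7, Lemma 1]). *For finite random variables (RVs) $(S,T)$, there is a finite RV $U$ with $I(U;S)=0$ and $H(T|U,S)=0$.*

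**Lemma 2** (Alias decomposition [19]). *A distribution with at most $n$ atoms is the uniform mixture of $n$ distributions with at most two atoms each.*

We also use three standard facts. First, a nonnegative integer RV $N$ satisfies
$$H(N)\le\log\big(e(1+\mathbb EN)\big).\tag{1}$$
Second, if $c\ge0$ and $\int c(w,z)P_W(dw)=1$ for every $z$, then nonnegativity of divergence gives
$$I(W;Z)\ge\mathbb E\log c(W,Z).\tag{2}$$
Third, suppose that a function of independent RVs changes by at most $c_t$ when its $t$-th argument is replaced. By the Efron–Stein inequality [20, Theorem 3.1], its variance is at most $\frac12\sum_tc_t^2$.

The next lemma is a pointwise counterpart of the bound $I(Y;T)\le H(T|S)+I(Y;S)$.

**Lemma 3.** *For finite $(S,T)$ and discrete $Y$, we have $\mathbb E[\imath(Y;T)^+]\le I(Y;T)+1$ and*
$$\mathbb E\big(\imath(Y;T)-\imath(T|S)\big)^+\le I(Y;S)+2.$$

*Proof.* Every information density $J$, conditional or not, satisfies $\mathbb E[J^-]\le\mathbb E[2^{-J}]\le1$. This gives the first claim. The chain rule and $\imath(Y;T|S)\le\imath(T|S)$ give
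$$\imath(Y;T)-\imath(T|S)\le\imath(Y;S)-\imath(Y;S|T).$$
The positive part of the right side is at most $\imath(Y;S)+\imath(Y;S)^-+\imath(Y;S|T)^-$. Taking expectations gives the second claim. ∎

## III. Problem Formulation

A *source* is a distribution $P_{S,X,T}$ on finite alphabets. As in [1], a discrete representation $Y$ is produced by a kernel $P_{Y|S,X,T}$. We call it *feasible* if $I(Y;S)\le\epsilon$ and $I(Y;X)\le r$. Define
$$g^r_\epsilon=\sup_{Y\text{ feasible}}I(Y;T),\qquad d^r_\epsilon=\max_{Y=f(S,X,T)\text{ feasible}}I(Y;T).$$
The first quantity is the trade-off of [1], where it is shown that
$$g^r_\epsilon\le\min\{H(T|S)+\epsilon,\ H(T|X)+r\}.\tag{3}$$
The second is its deterministic counterpart. We write $g=g^r_\epsilon$ and $\delta=\min\{\epsilon,r\}$.

We charge a representation for its entropy $H(Y)$ or for its randomness $H(Y|S,X,T)$. For $(u,v)$ in $\mathcal D=[0,1)^2\setminus\{(0,0)\}$, let
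$$\theta=\frac{1-u}{1-v},\qquad\Lambda(u,v)=2\log\frac{1+\sqrt{uv}}{\sqrt u+\sqrt v}.$$
A direct calculation gives
$$1-2^{-\Lambda(u,v)}=\frac{(1-u)(1-v)}{(1+\sqrt{uv})^2}.\tag{4}$$

**Remark 1.** If $I(Y;T)=(1-u)g$ and $H(Y)=\theta g$, then $H(Y|T)=vH(Y)$. Thus $u$ is the fraction of the utility that is lost, and $v$ is the fraction of the representation that is noise. The entropy $H(Y)$ is within one bit of the optimal expected length of a prefix code for $Y$.

**Example 1** (String sources). Let $S$ take finitely many nonnegative integer values. Given $S$, let $T$ be a uniform binary string of length $S$. Then $S$ is a function of $T$, $\imath(T|S)=S$, and $m:=H(T|S)=\mathbb ES$. The output of Lemma 1 has zero leakage and utility $m$. Together with (3), this gives
$$m\le g\le m+\delta\ \text{ if }X=S,\qquad m\le g\le m+\epsilon\ \text{ if }X=T\text{ and }r\ge m.\tag{5}$$

## IV. Main Results

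We first give a design that applies to every source, and then show that it is optimal in the worst case.

**Theorem 1.** *Let $(u,v)\in\mathcal D$ and $\delta\ge\Lambda(u,v)$. For every source, with $G=(g+2)/(1-v)$, there is a feasible $Y$ such that*
$$I(Y;T)\ge(1-u)g-16\log G-45,\qquad H(Y)\le\theta g+\log G+5.$$
*Consequently, $H(Y|S,X,T)\le v\theta g+17\log G+50$. If $v=0$, then $Y$ can be taken to be a deterministic function of $(S,X,T)$.*

**Theorem 2.** *Let $(u,v)\in\mathcal D$ and $0\le\delta<\Lambda(u,v)$. There exist $\gamma>0$ and string sources, with $X=S$ and arbitrarily large $g$, on which no feasible $Y$ satisfies both*
$$I(Y;T)\ge(1-u-\gamma)g\quad\text{and}\quad H(Y|S,X,T)\le(v\theta+\gamma)g.\tag{6}$$
*In particular, none satisfies both $I(Y;T)\ge(1-u-\gamma/2)g$ and $H(Y)\le(\theta+\gamma/2)g$. If $\epsilon<\Lambda(u,v)$, the same conclusions hold for string sources with $X=T$ and any $r\ge H(T|S)$.*

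*Sketch of proof:* The complete proofs are in Appendices A–C. From a nearly optimal representation we extract a length $L(S,X,T)$, which says how many bits about $T$ can be released on each input. We replace $L$ by a noisy length $N$ with $I(L;N)\le\Lambda(u,v)$. The output consists of $\min\{L,N\}$ hashed bits of $T$, padded to length $N$. For the converse, the self-information of any representation acts as such a noisy length. The density used to construct $N$ then serves as the test function in (2). ∎

**Corollary 1.** *Let $\delta>0$ and $\rho=1-2^{-\delta}$. Up to additive terms $O_\delta(\log(g+2))$, every source has*

1. *a deterministic feasible representation with utility $\rho g$;*
2. *a feasible representation with entropy at most $g$ and utility $\frac{2\sqrt\rho}{1+\sqrt\rho}\,g$;*
3. *a feasible representation with utility $g$ and entropy at most $g/\rho$.*

*None of the factors $\rho$, $\frac{2\sqrt\rho}{1+\sqrt\rho}$ and $1/\rho$ can be improved, even with additive terms $o(g)$.*

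*Proof.* By (4), we have $\Lambda(u,v)=\delta$ at $(2^{-\delta},0)$, at $u=v=\frac{1-\sqrt\rho}{1+\sqrt\rho}$, and at $(0,2^{-\delta})$. Apply Theorem 1 at these points. Moving any of them toward the origin strictly increases $\Lambda$, so Theorem 2 excludes a better factor. ∎

**Remark 2.** Since $\Lambda>0$ on $\mathcal D$, Theorem 2 applies to every $(u,v)$ when $\epsilon=0$. Hence perfect parity guarantees no positive fraction of $g$ with randomness $O(g)$. On the string sources of (5), relaxing the parity constraint raises $g$ by at most $\epsilon$ bits. With limited randomness, the same relaxation can be worth a constant fraction of $g$.

**Remark 3.** If $T$ is a function of $X$, then $g\le r$ by (3). Item 2 of Corollary 1 then gives a code whose expected length is at most $r$ plus a logarithmic term. Theorem 2 with $X=T$ and $r=H(T|S)$ shows that its utility factor is optimal. This is the worst-case cost of reading the rate $r$ of [1] as a code length.

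The examples in Theorem 2 have many sensitive groups. We next fix their number. For $0<u<1$, define
$$\Lambda_1(u)=0,\qquad\Lambda_k(u)=\log\Big(1+2^{(\Lambda_{k-1}(u)-h(u))/(1-u)}\Big).\tag{7}$$

**Theorem 3.** *Let $k\ge2$ and $0<u<1$. If $S$ takes at most $k$ values, $\epsilon\ge\Lambda_k(u)$ and $r\ge\log(g+2)+2$, then*
$$d^r_\epsilon\ge(1-u)g-16\log(g+2)-45.$$
*Conversely, there are string sources with $k$ groups, $X=T$ and arbitrarily large $H(T|S)$ such that, for all $\epsilon\le\Lambda_k(u)$ and $r\ge H(T|S)$,*
$$d^r_\epsilon\le(1-u)g+\log k+1.$$

The proof is in Appendices A–C.

**Remark 4.** The threshold $\Lambda_2(u)$ is the capacity of the Z-channel with crossover probability $u$. As $k$ grows, $\Lambda_k(u)$ increases to $\log(1/u)=\Lambda(u,0)$; see Appendix A. For fixed $k$, it is continuous in $u$, with limits $\log k$ and $0$ at the endpoints. Theorem 3 therefore gives the sharp fraction for every $0<\epsilon<\log k$.

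Our last result concerns the extended FRL, on which the designs of [1] are built. Its proof is in Appendix D.

**Theorem 4.** *Let $(S,T)$ be finite, $\epsilon>0$ and $R=(H(T|S)+1)/(1-2^{-\epsilon})$. There is a discrete $Y$ with*
$$I(Y;S)\le\epsilon,\qquad H(T|Y,S)=0,\qquad H(Y)\le R+\log(1+R)+4.$$
*The factor $1/(1-2^{-\epsilon})$ cannot be reduced, even with an additive term $o(H(T|S))$.*

**Example 2.** The factors in Corollary 1 take the following rounded values.

| $\delta$ (bits) | Deterministic utility fraction | Utility fraction at entropy $g$ | Entropy factor at full utility |
|---|---|---|---|
| 0.1 | 0.067 | 0.411 | 14.93 |
| 1 | 0.500 | 0.828 | 2.00 |
| 3 | 0.875 | 0.967 | 1.14 |

At $\epsilon=0.1$, the value used in the examples of [1], Theorem 3 raises the deterministic fraction to about $0.18$ for two groups.

**Example 3.** Take the string source with $X=T$ and $S$ uniform on $\{1,\dots,n-1,n^2\}$, so that $m=(3n-1)/2$. Let $\epsilon=0.1$ and $r=m+\epsilon$. The design of [1] has optimal utility here. It contains an FRL output, so its entropy is at least $\max_sH(T|S=s)=n^2$. Corollary 1 loses $O(\log n)$ bits of utility and needs entropy at most $22.4n+O(\log n)$.

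## V. Conclusion

We have determined the worst-case trade-off between utility, randomization and leakage for fair representations of finite sources, up to logarithmic terms. Each additional bit of $\min\{\epsilon,r\}$ halves the fraction of utility that determinism can cost.

The additive constants are not optimized, so Theorems 1 and 3 are informative only when $g$ is large. The hash functions are obtained by a random choice, and we make no claim about computing them efficiently.

## Appendix A: Hiding a Length

**Lemma 4.** *Let $(u,v)\in\mathcal D$, and let $L$ take finitely many nonnegative integer values. There is an integer RV $N$, with $0\le N\le\max L$, such that*
$$I(L;N)\le\Lambda(u,v),\qquad\mathbb E\min\{L,N\}\ge(1-u)\mathbb EL,\qquad\mathbb EN\le\theta\,\mathbb EL.$$
*In particular, $N\le L$ if $v=0$, and $N\ge L$ if $u=0$.*

*Proof.* The kernels $P_{N|L}$ form a compact set and all terms are continuous, so it suffices to treat $u,v>0$.

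*Step 1: An extremal pair.* Put $\Delta=2^{-\Lambda(u,v)}$, $a=\sqrt{u\Delta}$ and $b=\sqrt{v\Delta}$, all of which lie in $(0,1)$. The definition of $\Lambda$ gives $a+b-ab=\Delta$. Hence $1-u=(1-a)(a+b)/\Delta$ and $1-v=(1-b)(a+b)/\Delta$, and
$$\theta=\frac{1-a}{1-b},\qquad\frac ua+\frac{v(1-a)}b=1.\tag{8}$$
Let $\mu_a$ have density $1-a$ on $(0,1)$ and an atom of mass $a$ at $1$. Define $\mu_b$ likewise. For $w,z\in(0,1]$, set
$$c(w,z)=\frac1\Delta\begin{cases}w^{1/a-1}z^{-1/a},&w\le z,\\ z^{1/b-1}w^{-1/b},&z\le w.\end{cases}$$
Equivalently,
$$\ln c(w,z)=\ln\frac1\Delta+\ln\frac1w-\frac1a\ln^+\frac zw-\frac{1-b}b\ln^+\frac wz.\tag{9}$$
For $0<p\le1$, we have $\int_{[p,1]}z^{-1/a}\mu_a(dz)=ap^{1-1/a}$. So the regions $z\ge w$ and $z<w$ contribute $a/\Delta$ and $(1-a)b/\Delta$ to $\int c(w,z)\mu_a(dz)$. By this and symmetry,
$$\int c(w,z)\,\mu_a(dz)=1\ \text{ for all }w,\qquad\int c(w,z)\,\mu_b(dw)=1\ \text{ for all }z.\tag{10}$$

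Let $(W,Z)$ have density $c$ with respect to $\mu_b\times\mu_a$. By (10), its marginals are $\mu_b$ and $\mu_a$. The same integral gives, for $0<p<1$,
$$\mathbb P(W\le p<Z)=u(1-b)p,\qquad\mathbb P(Z\le p<W)=v(1-a)p.\tag{11}$$
Integrating against $dp/p$ yields $\mathbb E\ln^+(Z/W)=u(1-b)$ and $\mathbb E\ln^+(W/Z)=v(1-a)$. Also, $\mathbb E\ln(1/W)=1-b$. By (8) and (9),
$$I(W;Z)=\mathbb E\log c(W,Z)=\Lambda(u,v).$$

*Step 2: Spreading the atoms.* Let $\tilde W=W$ if $W<1$, and otherwise draw $\tilde W$ uniformly from $[1,\frac1{1-b}]$. Define $\tilde Z$ in the same way, using $a$ and independent randomness. Then $\tilde W$ is uniform on $(0,\frac1{1-b}]$ and $\tilde Z$ is uniform on $(0,\frac1{1-a}]$. We claim that
$$\mathbb P(\tilde W\le p<\tilde Z)\le u(1-b)p\qquad\text{for }0\le p\le\tfrac1{1-b}.\tag{12}$$
For $p<1$, this follows from (11). For $p=1+y$ with $y\ge0$, we use $\mathbb P(W<1=Z)=u(1-b)$ and $\mathbb P(W=Z=1)=ab/\Delta$. The probability in (12) then equals
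$$u(1-b)\Big(1+\frac ya\Big)\Big(1+y-\frac ya\Big)^+.$$
This is at most $u(1-b)(1+y)$, because $(1+\frac ya)(1+y-\frac ya)=1+y-\frac{1-a}{a^2}y^2$.

*Step 3: Matching the law of $L$.* For integers $l\ge1$, put $p_l=\mathbb P(L\ge l)/(1-b)$, and let $F(w)=\sum_{l\ge1}\mathbf 1\{w\le p_l\}$. Then $F(\tilde W)$ has the law of $L$. Identify $L$ with $F(\tilde W)$ and put $N=F(\tilde Z)$. Data processing gives $I(L;N)\le\Lambda(u,v)$. By (8) and (12),
$$\mathbb P(N\ge l)\le(1-a)p_l=\theta\,\mathbb P(L\ge l),\qquad\mathbb P(L\ge l>N)\le u\,\mathbb P(L\ge l).$$
Summing over $l$ completes the proof. ∎

For the next lemma, write $\Lambda_k=\Lambda_k(u)$ and $z_k=u2^{\Lambda_k}$. Recursion (7) becomes
$$z_1=u,\qquad z_k=u+(1-u)z_{k-1}^{1/(1-u)}.\tag{13}$$
The map in (13) is increasing, strictly convex, and tangent to the identity at $1$. Hence $z_k$ increases strictly to $1$, and $\Lambda_k$ increases strictly to $\log(1/u)$.

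**Lemma 5.** *Let $0<u<1$ and $k\ge1$.*

*(a) If $L\ge0$ takes at most $k$ values, there is an $N\le L$, with values in the support of $L$, such that $\mathbb EN\ge(1-u)\mathbb EL$ and $I(L;N)\le\Lambda_k$.*

*(b) There is a real RV $L_k\ge0$ with $k$ values such that every $N\le L_k$ with values in its support satisfies*
$$I(L_k;N)\ge\Lambda_k+\mathbb EN-(1-u)\mathbb EL_k.$$

*Proof.* (a) Since $\Lambda_k$ increases with $k$, assume that $L$ has exactly $k$ values $l_1<\dots<l_k$. We prove the claim by induction, together with
$$\mathbb P(N\ge l_i)=(1-u)\mathbb P(L\ge l_i)\quad\text{for }i\ge2,$$
which implies the bound on $\mathbb EN$. For $k=1$, take $N=L$.

For $k\ge2$, let $B=\mathbf 1\{L>l_1\}$ and $p=\mathbb P(B=1)$. On $B=0$, put $N=l_1$. On $B=1$, apply the induction hypothesis to the conditional law of $L$. Its output equals $l_2$ with conditional probability at least $u$. Using an independent coin, change some of these outputs to $l_1$, so that $\mathbb P(N=l_1|B=1)=u$. The tail identities then hold.

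Since $N>l_1$ implies $B=1$, we have $I(B;N)=h((1-u)p)-ph(u)$. The chain rule and data processing give
$$I(L;N)\le h((1-u)p)+p\,(\Lambda_{k-1}-h(u))\le\Lambda_k.$$
The last step is the inequality $h(q)+qy\le\log(1+2^y)$ with $q=(1-u)p$.

(b) We construct $L_k$, with $0$ in its support, such that
$$\mathbb E\big[2^{\,n-(1-u)L_k}\mathbf 1\{L_k\ge n\}\big]=2^{-\Lambda_k}\quad\text{for every value }n\text{ of }L_k.\tag{14}$$
The claim then follows from (2), with test function $2^{\Lambda_k+n-(1-u)l}\mathbf 1\{l\ge n\}$.

Take $L_1=0$. For $k\ge2$, put
$$\kappa=-\frac{\log z_{k-1}}{1-u}>0,\qquad p=\frac{1-2^{-\Lambda_k}}{1-u}\in(0,1).$$
By (13), $p=2^{-\kappa-\Lambda_k}/u$. Let $L_k=\kappa+L_{k-1}$ with probability $p$, and $L_k=0$ otherwise. For $n>0$, the left side of (14) is $p\,2^{u\kappa-\Lambda_{k-1}}=2^{-\Lambda_k}$. For $n=0$, it is
$$1-p+p\,2^{-(1-u)\kappa-\Lambda_{k-1}}=1-p+pu=2^{-\Lambda_k}.\qquad∎$$

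## Appendix B: Achievability

We first pass from representations to lengths, while reserving part of each budget.

**Lemma 6.** *Let $0\le\lambda_S\le\epsilon$ and $0\le\lambda_X\le r$. There is an integer-valued function $L$ of $(S,X,T)$, with $0\le L\le\imath(T)$, such that*
$$g-\lambda_S-\lambda_X-6\le\mathbb EL\le g+1,$$
$$\mathbb E(L-\imath(T|S))^+\le\epsilon-\lambda_S,\qquad\mathbb E(L-\imath(T|X))^+\le r-\lambda_X.$$

*Proof.* Choose a feasible $Y^*$ with $I(Y^*;T)\ge g-1$. Put $\ell=\mathbb E[\imath(Y^*;T)\mid S,X,T]$, so that $\ell\le\imath(T)$. Let $e_S=(\ell-\imath(T|S))^+$ and $e_X=(\ell-\imath(T|X))^+$. Lemma 3 and Jensen's inequality give $\mathbb E[\ell^+]\le g+1$, $\mathbb Ee_S\le\epsilon+2$ and $\mathbb Ee_X\le r+2$. Define
$$L=\left\lfloor\Big(\ell-\frac{\lambda_S+2}{\epsilon+2}\,e_S-\frac{\lambda_X+2}{r+2}\,e_X\Big)^+\right\rfloor.$$
The two subtracted terms have means at most $\lambda_S+2$ and $\lambda_X+2$, which gives the bounds on $\mathbb EL$. Since $\imath(T|S)\ge0$, we have $(L-\imath(T|S))^+\le\frac{\epsilon-\lambda_S}{\epsilon+2}e_S$. The argument for $X$ is the same. ∎

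We next pass from lengths back to representations.

**Lemma 7.** *Let $L$ be an integer-valued function of $(S,X,T)$ with $0\le L\le\imath(T)$. Let $\tau$ be a positive integer and $L'=(L-\tau)^+$. Let $N$ be a finite nonnegative integer RV, jointly distributed with $(S,X,T)$. Put $M=1+\mathbb EL+\mathbb EN$ and $\eta=16M2^{-\tau/4}$. Then some representation $Y$ satisfies*
$$\begin{aligned}I(Y;Q)&\le I(N;Q)+\mathbb E(L-\imath(T|Q))^++\eta\quad\text{for }Q\in\{S,X\},\\ I(Y;T)&\ge\mathbb E\min\{L',N\}-2\log(eM)-\eta,\\ H(Y)&\le\mathbb EN+\log(5eM)+\eta.\end{aligned}$$
*If $N\le L'$, then $Y$ can be taken to be a function of $(S,X,T)$.*

*Proof.* *Step 1: A random table.* For each $t$, let $\xi_t=(\zeta_t,\beta_t)$, where $\zeta_t$ is uniform on $(0,1)$ and $\beta_t$ is a uniform binary string of length $\max N$. All these variables are mutually independent and independent of the source. Write $\xi=(\xi_t)_t$.

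On input $(s,x,t)$, generate $N$ from $P_{N|s,x,t}$ as follows. If $L'>0$, apply the quantile function of this law to $\zeta_t$. If $L'=0$, use fresh randomness. Put $K=\min\{L',N\}$. The output $Y$ is the string formed by the first $K$ bits of $\beta_t$, followed by $N-K$ fresh fair bits.

After averaging over $\xi$, the tuple $(S,X,T,N)$ has its prescribed law. Given this tuple, $Y$ is uniform on $\{0,1\}^N$.

*Step 2: The output reveals little about the table.* Let $Q$ be $S$, $X$ or a constant, and put $\eta_0=7M2^{-\tau/4}$. We show that
$$I(Y;\xi|Q,L')\le\mathbb E(L-\imath(T|Q))^++\eta_0.\tag{15}$$
The left side is the expected logarithm of the ratio $P(Y|Q,L',\xi)/P(Y|Q,L')$. This ratio equals $1$ on $\{L'=0\}$. For $l>0$ and a string $y$ of length $n$,
$$P(y|q,l)=P(n|q,l)2^{-n},\qquad P(y|q,l,\xi)=\sum_{t'}P(t'|q,l)\,P(y|q,l,t',\xi_{t'}).$$
Condition on $(Q,L',T,Y)=(q,l,t,y)$. The entries $\xi_{t'}$ with $t'\ne t$ keep their prior law, so their terms have total mean at most $P(y|q,l)$. The term $t'=t$ is at most $P(t|q,l)2^{l-n}$, because $n-\min\{l,n\}$ bits are fresh. The conditional mean of the ratio is therefore at most
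$$1+\frac{P(t|q,l)\,2^l}{P(n|q,l)}\le1+\frac{P(t|q)\,2^l}{P(n,l|q)}.$$
Here $l=L-\tau$. Jensen's inequality and $\log(1+2^xy)\le x^++\log(1+y)$ give
$$I(Y;\xi|Q,L')\le\mathbb E(L-\imath(T|Q))^++\mathbb E\log\Big(1+\frac{2^{-\tau}}{P(N,L'|Q)}\Big).$$
To bound the last term, use $\ln(1+y)\le4y^{1/4}$. Hölder's inequality with weight $1+N+L'$ gives
$$\mathbb E\big[P(N,L'|Q)^{-1/4}\big]\le M^{3/4}\Big(\sum_{n,l\ge0}(1+n+l)^{-3}\Big)^{1/4}=M^{3/4}\Big(\frac{\pi^2}6\Big)^{1/4}.$$
Since $4(\log e)(\pi^2/6)^{1/4}<7$, this proves (15).

*Step 3: Average performance.* The table is independent of $(Q,L')$. Hence, for $Q\in\{S,X\}$,
$$I(Y;Q|\xi)\le I(Y;Q)+I(Y;\xi|Q)\le I(N;Q)+I(Y;\xi|Q,L'),$$
and (15) bounds the last term. Next, apply (15) with constant $Q$ and use $L\le\imath(T)$. This gives
$$H(Y|\xi)\ge H(Y|L')-\eta_0\ge\mathbb EN-\eta_0.$$
Given $(T,\xi,N,L')$, only the padding is random. So (1) gives $H(Y|T,\xi)\le2\log(eM)+\mathbb E[N-K]$. Therefore
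$$I(Y;T|\xi)\ge\mathbb EK-2\log(eM)-\eta_0.$$
Finally, $H(Y|\xi)\le H(N)+\mathbb EN\le\mathbb EN+\log(eM)$.

*Step 4: Fixing the table.* Each table determines a vector
$$\big(I(Y;S),\,I(Y;X),\,I(Y;T),\,H(Y)\big)\in\mathbb R^4,$$
and Step 3 bounds its mean. By Carathéodory's theorem, the mean is a convex combination of five such vectors. Choose one of these five tables at random, independently of the source, and append its index to $Y$. This preserves the three mean informations and adds at most $\log5$ to the mean entropy. The general claim follows.

Now let $N\le L'$. Then no fresh randomness is used, so each table defines a deterministic map. Put $p_t=P_T(t)$. If $p_t\ge2^{-\tau}$, then $L'=0$ on $\{T=t\}$, and $\xi_t$ is unused.

Otherwise, replacing $\xi_t$ changes $Y$ to some $Y'$ that agrees with it outside $\{T=t\}$. On that event, each output is a prefix of a fixed string and has length at most $\log(1/p_t)$. Thus $H(Y|Y')$ and $H(Y'|Y)$ are both at most
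$$h(p_t)+p_t\log\big(1+\log(1/p_t)\big)\le2p_t\log(e/p_t)\le6p_t^{3/4}.$$
Each of the four coordinates changes by at most this amount. By the Efron–Stein inequality, each has variance at most $18\cdot2^{-\tau/2}$. The four squared deviations thus have total mean at most $72\cdot2^{-\tau/2}$, so some table has every coordinate within $9\cdot2^{-\tau/4}$ of its mean. Since $\eta_0+9\cdot2^{-\tau/4}\le\eta$, this table proves the deterministic claim. ∎

*Proof of Theorem 1.* If $(1-u)g\le1$, a constant $Y$ suffices. Otherwise, (4) gives
$$\Lambda:=\Lambda(u,v)\ge1-2^{-\Lambda}\ge\frac1{4G}.$$
Apply Lemma 6 with $\lambda_S=\lambda_X=\min\{\Lambda,\log G+2\}$. Put $\tau=\lceil12\log G\rceil+28$ and $L'=(L-\tau)^+$. Then
$$g-14\log G-39\le\mathbb EL'\le g+1.$$
Generate $N_0$ from $L'$ by Lemma 4. Independently, set $N=N_0$ with probability $g/(g+1)$, and $N=0$ otherwise. We obtain
$$\mathbb EN\le\theta g,\qquad\mathbb E\min\{L',N\}\ge(1-u)g-14\log G-40.\tag{16}$$
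For $Q\in\{S,X\}$, data processing gives $I(N_0;Q)\le\Lambda$. By convexity of mutual information and (1),
$$I(N;Q)\le\min\Big\{\frac g{g+1}\Lambda,\ \log(eG)\Big\}\le\lambda_Q-\frac1{4G^2}.\tag{17}$$

In Lemma 7 we now have $M\le2G$ and $\eta\le1/(4G^2)\le1/16$. By (17) and Lemma 6, its output $Y$ is feasible. Moreover,
$$2\log(eM)+\eta\le2\log G+5,\qquad\log(5eM)+\eta\le\log G+5.$$
Together with (16), these give the stated utility and entropy. The randomness bound follows from $H(Y|S,X,T)\le H(Y)-I(Y;T)$. If $v=0$, then $N\le L'$, so $Y$ can be taken deterministic. ∎

*Proof of the lower bound in Theorem 3.* We follow the preceding proof with $G=g+2$, again assuming $(1-u)g>1$. Since $u^{u/(1-u)}\ge1/e$,
$$\Lambda_k\ge\Lambda_2=\log\big(1+(1-u)u^{u/(1-u)}\big)\ge\frac{1-u}e\ge\frac1{4G}.$$
Apply Lemma 6 with $\lambda_S=\min\{\Lambda_k,\log G+2\}$ and $\lambda_X=\log G+2$. Define $\tau$ and $L'$ as before.

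By Lemma 1, there is a $U$ independent of $S$ such that $L'$ is a function of $(S,U)$. Given $U$, the length $L'$ takes at most $k$ values. Generate $N_0\le L'$ from $(L',U)$ by applying Lemma 5(a) conditionally on $U$. Then $\mathbb EN_0\ge(1-u)\mathbb EL'$ and
$$I(N_0;S)\le I(N_0;S|U)\le I(N_0;L'|U)\le\Lambda_k.$$
Obtain $N$ from $N_0$ as before. Then $\mathbb EN\le g$, and the second bound in (16) holds. The inequality $I(N;Q)\le\lambda_Q-1/(4G^2)$ holds for $Q=S$ as in (17). It holds for $Q=X$ because $H(N)\le\log(eG)$. The deterministic case of Lemma 7 finishes the proof. ∎

## Appendix C: Converses

*Proof of Theorem 2.* Let $\delta_0=\delta$ in the case $X=S$, and $\delta_0=\epsilon$ in the case $X=T$. In both cases, a feasible $Y$ has $I(Y;S)\le\delta_0$ and $H(Y|S,X,T)=H(Y|T)$.

The map $(u,v)\mapsto(u,v\theta)$ is a homeomorphism from $[0,1)^2$ onto $[0,1)\times[0,\infty)$. So for small $\gamma>0$, there are $u',v'\in(0,1)$ such that, with $\theta'=(1-u')/(1-v')$,
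$$u'=u+2\gamma,\qquad v'\theta'=v\theta+2\gamma,\qquad\Lambda(u',v')>\delta_0.$$
Take $a,b,\Delta,c$ from the proof of Lemma 4, for the pair $(u',v')$. Let $W\sim\mu_b$, and for large $\sigma$ consider the string source with
$$S=\big\lfloor\sigma\min\{\ln(1/W),\ln\sigma\}\big\rfloor.$$
The difference $\sigma\ln(1/W)-S$ is nonnegative and has mean at most $2$. Hence $\sigma(1-b)-2\le m\le\sigma(1-b)$.

Suppose that a feasible $Y$ satisfies (6). For large $\sigma$, (5) and (8) imply
$$m-I(Y;T)\le u'm\le u'(1-b)\sigma,\qquad H(Y|T)\le v'\theta'm\le v'(1-a)\sigma.\tag{18}$$
Put $J=\imath(Y;T)$. Then $J\le\imath(Y)$ and $\mathbb E[\imath(Y)-J]=H(Y|T)$. Since $\imath(T|S)=S$, Lemma 3 gives $\mathbb E(J-S)^+\le\delta_0+2$. Therefore
$$\begin{aligned}\mathbb E(S-\imath(Y))^+&\le\mathbb E(S-J)^+\le m-I(Y;T)+\delta_0+2,\\ \mathbb E(\imath(Y)-S)^+&\le H(Y|T)+\delta_0+2.\end{aligned}$$
Define $Z=e^{-\imath(Y)/\sigma}\in(0,1]$, which is a function of $Y$. By (18),
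$$\mathbb E\ln^+\frac ZW\le u'(1-b)+\frac{\delta_0+4}\sigma,\qquad\mathbb E\ln^+\frac WZ\le v'(1-a)+\frac{\delta_0+2}\sigma.$$
Since $W-S-Y$ is a Markov chain, (2) and (10) give $I(Y;S)\ge I(W;Z)\ge\mathbb E\log c(W,Z)$. Substituting into (9) and using (8), we obtain
$$I(Y;S)\ge\Lambda(u',v')-\frac{(\delta_0+4)\log e}\sigma\Big(\frac1a+\frac1b\Big).$$
For large $\sigma$ this exceeds $\delta_0$, a contradiction.

The statement about $H(Y)$ follows from $H(Y|T)=H(Y)-I(Y;T)$ and $\theta-(1-u)=v\theta$. ∎

*Proof of the upper bound in Theorem 3.* Take $L_k$ from Lemma 5(b), and consider the string source with $S=\lfloor\sigma L_k\rfloor$ and $X=T$. For large $\sigma$, the RVs $S$ and $L_k$ determine each other.

Let $Y=f(T)$ be feasible. For each output $y$, let $N(y)$ be the smallest value $l$ of $L_k$ such that $f$ maps some string of length $\lfloor\sigma l\rfloor$ to $y$. Then $N=N(Y)$ satisfies $N\le L_k$. At most $2^{\sigma l}$ outputs have $N(y)=l$, so
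$$I(Y;T)=H(Y)\le\log k+\sigma\,\mathbb EN.$$
Since $I(L_k;N)\le I(S;Y)\le\Lambda_k$, Lemma 5(b) gives $\mathbb EN\le(1-u)\mathbb EL_k$. Finally, $\sigma\,\mathbb EL_k\le m+1\le g+1$ by (5). ∎

## Appendix D: Proof of Theorem 4

Let $L=\lceil\imath(T|S)\rceil$, and generate $N$ from $L$ by Lemma 4 with $(u,v)=(0,2^{-\epsilon})$. Then $N\ge L$, $\mathbb EN\le R$ and $I(N;S)\le\epsilon$. Given $(S,N)=(s,n)$, every possible $t$ has $P(t|s)\ge2^{-n}$, so $T$ takes at most $2^n$ values.

We combine Lemma 2 with a geometric variable, as in [13]. Given $(S,N)=(s,n)$, let $A$ be uniform on $\{1,\dots,2^n\}$. Let $B$ be independent of $A$, with $\mathbb P(B=j)=2^{-j}$ for $j\ge1$. The variable $A$ selects a two-point distribution in the alias decomposition of $P_{T|s,n}$. Every number in $[0,1]$ is a sum of distinct terms $2^{-j}$, so a function of $B$ samples this two-point distribution exactly.

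Thus $T$ can be realized as a function of $(S,N,A,B)$ with the correct joint law of $(S,N,T)$. Put $Y=(N,A,B)$. Then $H(T|Y,S)=0$ and $I(Y;S)=I(N;S)\le\epsilon$. By (1),
$$H(Y)=H(N)+\mathbb EN+2\le R+\log(1+R)+4.$$

For optimality, consider a string source with $X=T$ and $r=H(T)$. Any $Y$ with $I(Y;S)\le\epsilon$ and $H(T|Y,S)=0$ is feasible, and it has $I(Y;T)\ge m\ge g-\epsilon$. Apply Theorem 2 with $u=0$ and any $0<v<2^{-\epsilon}$. It gives sources with arbitrarily large $m$ on which every such $Y$ has $H(Y)>m/(1-v)$. Letting $v$ approach $2^{-\epsilon}$ excludes every smaller factor. ∎

## References

[1] A. Zamani, A. Changizi, R. Thobaben, and M. Skoglund, "Information-theoretic fairness with a bounded statistical parity constraint," arXiv:2508.12847, 2025.

[2] A. Zamani, B. Rodríguez-Gálvez, and M. Skoglund, "On information theoretic fairness: Compressed representations with perfect demographic parity," in *Proc. IEEE ITW*, 2024.

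[3] R. Zemel, Y. Wu, K. Swersky, T. Pitassi, and C. Dwork, "Learning fair representations," in *Proc. ICML*, 2013.

[4] B. Rodríguez-Gálvez, R. Thobaben, and M. Skoglund, "A variational approach to privacy and fairness," in *Proc. IEEE ITW*, 2021.

[5] S. Agarwal and A. Deshpande, "On the power of randomization in fair classification and representation," in *Proc. ACM FAccT*, 2022; arXiv:2406.03142.

[6] A. Cotter, M. Gupta, and H. Narasimhan, "On making stochastic classifiers deterministic," in *Proc. NeurIPS*, 2019.

[7] Y. Y. Shkel, R. S. Blum, and H. V. Poor, "Secrecy by design with applications to privacy and compression," *IEEE Trans. Inf. Theory*, vol. 67, no. 2, 2021.

[8] A. Zamani, T. J. Oechtering, and M. Skoglund, "On the privacy-utility trade-off with and without direct access to the private data," *IEEE Trans. Inf. Theory*, vol. 70, no. 3, 2024.

[9] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018.

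[10] C. T. Li, "The optimal constant for one-shot channel simulation and strong functional representation lemma," arXiv:2611.13397, 2026.

[11] S. E. Coban, Y. Y. Shkel, and E. Telatar, "Structure and complexity of perfect functional representations," arXiv:2611.25094, 2026.

[12] F. Cicalese, L. Gargano, and U. Vaccaro, "Minimum-entropy couplings and their applications," *IEEE Trans. Inf. Theory*, vol. 65, no. 6, 2019.

[13] C. T. Li, "Efficient approximate minimum entropy coupling of multiple probability distributions," *IEEE Trans. Inf. Theory*, vol. 67, no. 8, 2021.

[14] A. Zamani, T. J. Oechtering, and M. Skoglund, "Private variable-length coding with non-zero leakage," in *Proc. IEEE WIFS*, 2023; arXiv:2310.19122.

[15] C. H. Bennett, G. Brassard, C. Crépeau, and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, vol. 41, no. 6, 1995.

[16] S. Vembu and S. Verdú, "Generating random bits from an arbitrary source: Fundamental limits," *IEEE Trans. Inf. Theory*, vol. 41, no. 5, 1995.

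[17] A. C. Reed and M. K. Reiter, "Optimally hiding object sizes with constrained padding," arXiv:2108.01753, 2021.

[18] S. Verdú, "The exponential distribution in information theory," *Problems of Information Transmission*, vol. 32, no. 1, 1996.

[19] R. A. Kronmal and A. V. Peterson, "On the alias method for generating random variables from a discrete distribution," *The American Statistician*, vol. 33, no. 4, 1979.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
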